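# BBRA: An optimal local rule for relative approximate best responses over polynomial horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents, each with $m$ actions, who maximize a non-decreasing submodular objective using marginal contribution utilities, with one uniformly random agent updating at each step. Approximate best responses are known to escape the equilibria worth only half of the optimal. We ask how much average performance this buys in polynomial time, once the cost of the noise is counted. Suppose that each agent sees only its own utilities and must obtain at least a fraction $1-\beta$ of its best response utility. We determine exactly the best time-average guarantee that holds from every initial state, memories included. It increases with $\beta$ up to a critical noise level of about $2/m$, and equals $m/(2m-1)$ from there on. A deterministic Bonus Best Response Algorithm (BBRA) attains it within $\delta$ in $O(mn^2/\delta^2)$ steps, for objectives bounded by 1. Every other such rule can be held within $\delta$ of it for exponentially many steps. A memoryless rule comes within $1/m^2+\delta$ of it in $O(n/\delta)$ steps. For additive noise $\beta<1/2$, the best guarantee is $1/2+\Theta(\min\{\beta,1/m\})$.

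## I. INTRODUCTION

In coverage and task assignment problems, a team of agents shares an objective with diminishing returns. A planner can decentralize such a problem by paying each agent its marginal contribution and letting the agents revise their actions one at a time. Every Nash equilibrium (NE) is then worth at least half of the optimal [1], and the same factor holds for the time average of no-regret play [2].

The equilibria that make this factor tight are fragile [3]. Singh and Brown [4] exploit this with the Approximate Best Response Algorithm (ABRA), in which agents may play actions within $\beta$ of a best response. For two agents, they show that absorbing states are worth more than $\frac12+\beta$ of the optimal, and they bound the best and worst states of the other recurrent classes. Bounds of this type for a larger family of rules appear in [5]. They do not say how long it takes to reach a good state, or how often it is visited. Simulations in [4] suggest that the average typically exceeds $\frac12$.

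In this work we ask: *what is the best average performance that approximate best responses can guarantee in polynomial time, and does more noise always help?* We measure noise relative to the best response utility, so that it remains a real restriction when there are many agents with small utilities. For rules that see only their own utilities and must work from every initial state, we find the exact answer (Theorems 1 and 2). Noise helps up to an explicit critical level, and further noise is worthless. Most of the gain needs no memory when $m$ is large, and a version of ABRA with small relative noise already beats $\frac12$ on average for any number of agents (Theorem 3). For the additive noise of [4], we determine the gain over $\frac12$ up to a constant factor (Theorem 4).

We know of no earlier guarantee above $\frac12$, uniform in $n$, for such dynamics over polynomial horizons. Log-linear learning approaches the optimal in its stationary distribution [6], but Theorem 4 shows that this can take exponential time. Optimistic mirror descent beats the bound of [2] unless it comes close to an NE [7], and that NE may be a bad one.

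The ratio $m/(2m-1)$ is known from the randomized greedy algorithms of Dobzinski and Schapira [8] and Iwata, Tanigawa and Yoshida [9]. Soma [10] obtains it in a repeated setting using online gradient descent [11], a tool that we also use. These algorithms build each solution from the empty set and evaluate each choice against earlier choices only. With access to partial profiles one can even obtain $1-1/e$ [12], and we do not improve on that as an approximation algorithm. Our agents never see a partial profile, cannot restart, and must nearly best respond at every step. The main difficulty is that an action can lose its value after it is chosen, in a way that depends on the choice. Lemma 2 accounts for this loss.

## II. MODEL

There are $n$ agents. Agent $i$ has the action set $\mathcal A_i=\{a_i^1,\dots,a_i^m\}$, where $m\ge2$; an agent with fewer actions can list one of them repeatedly. The system objective $W$ is defined on subsets of the disjoint union of the $\mathcal A_i$. Writing $W(e\mid S):=W(S\cup\{e\})-W(S)$, we assume
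$$W(\varnothing)=0,\qquad W(e\mid S)\ge W(e\mid S')\ge0\quad\text{for } S\subseteq S'.$$
An action profile $\mathbf a$ contains one action of each agent. Let $W^*:=\max_{\mathbf a}W(\mathbf a)$. We assume $W^*\le1$, but the agents do not know $W^*$. The utilities are the marginal contributions $U_i(\mathbf a):=W(a_i\mid a_{-i})$.

At each time $t=0,1,\dots$, an agent $i$ is selected uniformly and independently of the past. It observes its *utility vector* $y\in[0,1]^m$, where $y_j:=U_i(a_i^j,a_{-i}(t))$, and revises its action. This produces $\mathbf a(t+1)$.

A *local rule* draws the agent's new action and new memory from a distribution that depends only on its current action, its current memory and $y$. The memory is unrestricted, and the rule may depend on $i$ and $n$. For $\beta\in[0,1)$, action $j$ is a *$\beta$-response* if
$$y_j\ge(1-\beta)\max_l y_l. \tag{1}$$
A rule has *relative noise* $\beta$ if it only selects $\beta$-responses. It has *additive noise* $\beta$, as in [4], if it only selects actions with $y_j\ge\max_l y_l-\beta$. Since $y_l\le1$, a rule with relative noise $\beta$ also has additive noise $\beta$.

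An *initial state* specifies every agent's action and memory. We measure performance by
$$\overline W_T:=\frac1T\sum_{t=0}^{T-1}E[W(\mathbf a(t))]$$
from the worst initial state. This is a finite-horizon form of the metric in [4], which takes the worst stationary distribution.

## III. BONUS BEST RESPONSE ALGORITHM

The algorithm and its guarantee are expressed through the constants
$$d_m:=\frac1{m-1+\sqrt{2m-2}},\qquad d:=\min\Big\{\frac1{\sqrt{1-\beta}}-1,\ d_m\Big\},$$
$$\Lambda:=(1+d)^2,\qquad \kappa:=\Lambda-(m-2)d^2,\qquad \gamma:=\frac{\kappa}{1+\kappa}. \tag{2}$$
The *critical noise level* is $\beta_m:=1-(1+d_m)^{-2}$, so that $d=d_m$ exactly when $\beta\ge\beta_m$. As $d$ increases from $0$ to $d_m$, $\kappa=1+2d-(m-3)d^2$ increases from $1$ to $m/(m-1)$. We will use
$$\frac1{2m}\le d_m\le\frac1m,\qquad \Lambda\le\min\Big\{2,\frac1{1-\beta}\Big\},\qquad 1+d\le\kappa\le\frac m{m-1}. \tag{3}$$

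Under BBRA, each agent stores a vector $x$ in $X:=\{x\in\mathbb R^m_{\ge0}:\sum_jx_j=\kappa\}$. This vector assigns to action $j$ the *bonus*
$$b_j(x):=\min\Big\{\frac{1+x_j}{1+\min_lx_l},\ \Lambda\Big\}.$$
Fix a step size $\eta\in(0,1]$. A selected agent with current action $c$ and utility vector $y$ does the following.

1. It plays an action $k\in\arg\max_j b_j(x)\,y_j$.
2. It forms the vector $\ell$ of forgone utilities: $\ell_c:=0$, and $\ell_j:=y_j$ for $j\ne c$.
3. It replaces $x$ by the Euclidean projection of $x+\eta\ell$ onto $X$.

Thus an action earns a bonus by being valuable while it is not played. All bonuses lie in $[1,\Lambda]$, so BBRA is a local rule with relative noise $\beta$.

## IV. MAIN RESULTS

All proofs are in the Appendix.

### A. Performance of BBRA

**Theorem 1.** *For every game, every initial state and every $T\ge1$, BBRA satisfies*
$$\overline W_T\ \ge\ \gamma W^*-4m\eta-\frac{3n^2}{\eta T}.$$
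*In particular, for $\delta\in(0,1)$ and $\eta=\delta/(8m)$, we have $\overline W_T\ge\gamma W^*-\delta$ whenever $T\ge48mn^2/\delta^2$.*

Here $\gamma>\frac12$ for every $\beta>0$, and $\gamma$ does not depend on $n$. Because the initial state is arbitrary, the bound applies to every window of $T$ consecutive steps.

### B. Limits of local rules

The factor $\gamma$ cannot be improved, even with unlimited memory and computation.

**Theorem 2.** *Fix $m\ge2$, $\beta\in[0,1)$ and $\delta>0$. There is $\sigma>0$ such that the following holds for all large $n$. For any local rules with relative noise $\beta$, there are a game with $W^*\ge\frac14$ and an initial state for which, with probability at least $1-e^{-\sigma n}$,*
$$W(\mathbf a(t))\le(\gamma+\delta)W^*\quad\text{for all } t\le e^{\sigma n}.$$
*If $\beta\ge\beta_m$, such a game exists for every prescribed initial state, even when the agents share a clock and random bits and observe each other's actions.*

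Theorems 1 and 2 identify $\gamma$ as the best guarantee of local rules over polynomial horizons. They also quantify the trade-off observed in [4]. A profile at which each agent's action is its only $\beta$-response is worth at least $W^*/(2-\beta)$, by (7) and (8) below. For $\beta\le\beta_m$ this factor equals $\Lambda/(1+\Lambda)$. The term $(m-2)d^2$ in (2) is therefore the unavoidable cost of trying inferior actions. It vanishes for two actions, where $\gamma=\min\{1/(2-\beta),\,2/3\}$.

### C. Memoryless rules

A memoryless rule, such as ABRA, draws the new action from a distribution $\pi(y)$. We consider two such rules. Both are scale invariant, so we describe them for $\max_jy_j=1$; when $y=0$, any action may be played.

*Relative ABRA* plays a uniform best response with probability $\frac12$, and otherwise a uniform choice among the remaining $\beta$-responses. If there are none, it plays a uniform best response.

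The *water-filling rule* uses $\lambda_0:=\Lambda/(1+md^2)$ and $q_j(h):=(\lambda_0-h/y_j)_+$, with $q_j:=0$ if $y_j=0$. It finds the smallest $h\ge\lambda_0/\Lambda$ with $\sum_jq_j(h)\le1$. It gives probability $q_j(h)$ to each action $j$ and adds any remaining probability to a best response.

**Theorem 3.** *Let $\lambda\ge1$. Suppose that $\pi=\pi(y)$ satisfies*
$$\langle\pi,y\rangle+\pi_jy_j\ge\lambda y_j\quad\text{for all } y \text{ and } j. \tag{4}$$
*Then for every game, initial profile and $T\ge1$,*
$$\overline W_T\ge\Big(\frac\lambda{1+\lambda}-\frac nT\Big)W^*.$$
*Moreover:*

*i) If $\beta\le1/(2m-2)$, relative ABRA satisfies (4) with $\lambda=1+\beta/2$.*

*ii) The water-filling rule has relative noise $\beta$ and satisfies (4) with $\lambda=\lambda_0$, where $\lambda_0/(1+\lambda_0)\ge\gamma-d^2\ge\gamma-1/m^2$.*

Letting $T\to\infty$ shows that every stationary distribution, on every recurrent class, has expected objective at least $\frac{\lambda}{1+\lambda}W^*$. In case i) this factor is $(2+\beta)/(4+\beta)$.

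### D. Additive noise

**Theorem 4.** *Fix $m\ge2$, $\beta\in(0,\frac12)$ and $\delta>0$.*

*i) BBRA has additive noise $\beta$, and $\gamma\ge\frac12+\frac1{12}\min\{\beta,\frac1m\}$.*

*ii) For local rules with additive noise $\beta$, the first assertion of Theorem 2 holds with $\gamma$ replaced by $\frac12+\min\{\beta,\frac1{2m}\}$. For local rules with no noise restriction, it holds with $\frac12+\frac1{2m}$.*

Hence, when $m>1/(2\beta)$, no local rule can turn the bound $\frac12+\beta$ for absorbing states in [4] into a polynomial-time guarantee for all $n$.

## V. NUMERICAL EXAMPLES

The table evaluates the formulas above at the critical noise level $\beta=\beta_m$.

| $m$ | $\beta_m$ | $1/(2-\beta_m)$ | BBRA: $\gamma$ | Water-filling: $\lambda_0/(1+\lambda_0)$ |
|---|---|---|---|---|
| 2 | 0.500 | 0.667 | 0.667 | 0.598 |
| 3 | 0.360 | 0.610 | 0.600 | 0.568 |
| 5 | 0.239 | 0.568 | 0.556 | 0.543 |
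| 9 | 0.148 | 0.540 | 0.529 | 0.525 |
| 19 | 0.078 | 0.520 | 0.514 | 0.512 |

For example, agents with three actions who may give up 36% of their best response utility can secure 60% of the optimal on average. Allowing them to give up 99% secures nothing more.

## VI. CONCLUSIONS

We determined the best polynomial-time average performance of local rules with relative noise, started from arbitrary states. It saturates at $m/(2m-1)$, so the benefit of fragile equilibria is limited by the number of actions as well as by the noise. Three questions remain open: whether memoryless rules can attain $\gamma$ exactly, whether a synchronized start helps when $\beta<\beta_m$, and what the exact value is under additive noise.

## APPENDIX

**Lemma 1.** *For all $x\in X$, $y\in\mathbb R^m_{\ge0}$ and $c\in\{1,\dots,m\}$,*
$$\sum_{j\ne c}x_jy_j+(b_c(x)-1)y_c\le\max_jb_j(x)y_j.$$

**Proof:** Number the actions so that $x_1$ is smallest. Put $D:=\Lambda(1+x_1)$ and $B_j:=(1+x_1)b_j(x)=\min\{1+x_j,D\}$. We first show that
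$$\sum_jx_j/B_j\le1. \tag{5}$$
By concavity and (3), every $z\in X$ satisfies
$$\sum_j\frac{z_j}{1+z_j}\le\frac{\kappa}{1+\kappa/m}\le1. \tag{6}$$
This proves (5) if $1+x_j\le D$ for all $j$.

Otherwise, say $1+x_m>D$. For each other $j$ with $1+x_j>D$, move the excess $1+x_j-D$ from $x_j$ to $x_m$. The sum in (5) is unchanged, and it now equals
$$\sum_{j<m}\frac{x_j}{1+x_j}+\frac{x_m}{\Lambda(1+x_1)}.$$
Vary $x_1$ in this expression, keeping $x_1+x_m$ and the other coordinates fixed, over the interval where $x_1\ge0$ and $1+x_m\ge\Lambda(1+x_1)$. The expression is affine in $1/(1+x_1)$, so it is largest at an endpoint. At the endpoint $1+x_m=\Lambda(1+x_1)$, it is at most 1 by (6). At $x_1=0$, it equals
$$\frac\kappa\Lambda+\sum_{1<j<m}\Big(\frac{x_j}{1+x_j}-\frac{x_j}\Lambda\Big)\le\frac\kappa\Lambda+(m-2)\frac{d^2}\Lambda=1,$$
because each summand is largest at $x_j=d$. This proves (5).

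Now return to the original $x$, and let $M:=\max_jb_jy_j$. Using $y_j\le M/b_j$, the left side of the lemma is at most
$$M\Big[1+\sum_j\frac{x_j}{b_j}-\frac{1+x_c}{b_c}\Big]=M\Big[1+(1+x_1)\Big(\sum_j\frac{x_j}{B_j}-\frac{1+x_c}{B_c}\Big)\Big].$$
This is at most $M$, by (5) and $B_c\le1+x_c$. ∎

For the next lemma and the proofs of Theorems 1 and 3, fix an optimal profile $\mathbf a^*$. For the agent selected at time $t$, let $y$ be its utility vector and $\ell$ its vector of forgone utilities. Let $c$, $k$ and $o$ be the indices of its old, new and optimal actions. We suppress their dependence on $t$.

**Lemma 2.** *Under any rules, the following hold.*

*i) $E\sum_{t<T}\ell_o\ge\frac Tn(W^*-\overline W_T)$.*

*ii) Let each agent carry a number in $[0,1]$ that changes only when that agent is selected. Let $\theta$ and $\theta'$ be the selected agent's number before and after step $t$, and put $Z_t:=(1+\theta')y_k-\theta y_c$. Then*
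$$E\sum_{t<T}Z_t\le\frac Tn\overline W_T+2W^*.$$

**Proof:** By monotonicity and submodularity, as in [1], every profile satisfies
$$W^*-W(\mathbf a)\le\sum_{i:\,a_i\ne a_i^*}W(a_i^*\mid\mathbf a)\le\sum_{i:\,a_i\ne a_i^*}U_i(a_i^*,a_{-i}). \tag{7}$$
Averaging over the selected agent and summing over $t$ gives i).

For ii), let $r_i(t)$ be the utility that agent $i$ had immediately after its latest update, with $r_i(t):=0$ if it has not yet updated. We claim that
$$\sum_i\max\{r_i(t),U_i(\mathbf a(t))\}\le W(\mathbf a(t)). \tag{8}$$
Order the agents by the time of their latest update, placing those that have not updated first. (Ordering a solution by arrival time is a device from streaming algorithms; see [13].) Let $P_i$ be the set of current actions of the agents preceding $i$. These actions are present now, and they were also present at $i$'s latest update, if there was one. By submodularity, $W(a_i(t)\mid P_i)$ is at least both $U_i(\mathbf a(t))$ and $r_i(t)$. These increments sum to $W(\mathbf a(t))$, which proves (8).

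Let $r$ be the selected agent's value of $r_i(t)$. Its new value is $y_k$, and
$$Z_t=(\theta'y_k-\theta r)+(y_k-y_c)+\big(\theta r+(1-\theta)y_c\big).$$
Summed over $t<T$, the first term telescopes agent by agent to at most $\sum_ir_i(T)\le W^*$. The second term equals $W(\mathbf a(t+1))-W(\mathbf a(t))$, so it also sums to at most $W^*$. The third term is at most $\max\{r,y_c\}$. By (8), its expectation given the past is at most $W(\mathbf a(t))/n$. ∎

**Proof of Theorem 1:** The bound is trivial for $T<n$, so assume $T\ge n$. Apply Lemma 2, letting each agent carry the current bonus of its current action, minus 1. This number lies in $[0,1]$ because $\Lambda\le2$. If $x$ and $x'$ are the selected agent's old and new memory, then
$$Z_t=b_k(x')y_k-(b_c(x)-1)y_c.$$

Projection is non-expansive, so $\|x'-x\|_\infty\le\eta\|\ell\|_2\le\eta\sqrt m$. Since $1\le1+x_j\le3$ on $X$, each $b_j$ is 4-Lipschitz for $\|\cdot\|_\infty$. Lemma 1 and the choice of $k$ therefore give
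$$\langle x,\ell\rangle\le b_k(x)y_k-(b_c(x)-1)y_c\le Z_t+4\eta\sqrt m\,y_k. \tag{9}$$

Let $x^*\in X$ put all its mass on coordinate $o$. Expanding $\|x'-x^*\|_2^2\le\|x+\eta\ell-x^*\|_2^2$, as in [11], gives
$$\kappa\ell_o-\langle x,\ell\rangle\le\frac{\|x-x^*\|_2^2-\|x'-x^*\|_2^2}{2\eta}+\frac\eta2\|\ell\|_2^2. \tag{10}$$
Here $\|\ell\|_2^2\le m\max_jy_j\le2my_k$. The squared distances telescope for each agent and are at most $2\kappa^2\le8$. Adding (9) and (10), and using $4\sqrt m+m\le4m$, we obtain
$$\kappa\sum_{t<T}\ell_o\le\sum_{t<T}Z_t+\frac{4n}\eta+4m\eta\sum_{t<T}y_k.$$

By (8), $E[y_c]\le1/n$, and we saw that $\sum_{t<T}(y_k-y_c)\le1$. Hence $E\sum_{t<T}y_k\le T/n+1\le2T/n$. Taking expectations, applying Lemma 2 and multiplying by $n/T$ yields
$$\kappa W^*-(1+\kappa)\overline W_T\le\frac{2n}T+\frac{4n^2}{\eta T}+8m\eta\le\frac{6n^2}{\eta T}+8m\eta.$$
Dividing by $1+\kappa\ge2$ completes the proof. ∎

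**Proof of Theorem 2:** We hide a good profile at random, as in the query lower bounds of [14], [15]. Choose $\epsilon>0$ so that $\tau:=4\epsilon/(1-\beta)$ satisfies $2\epsilon+\tau\le\min\{3\delta/4,1\}$. Put $\sigma:=\epsilon^2/20$, $T:=\lfloor e^{\sigma n}\rfloor$ and $N:=\lfloor n/2\rfloor$, and assume $N\ge1/\epsilon$. There are $N$ *workers* and $N$ *followers*. A remaining agent, if any, has only worthless actions.

*Step 1: a utility vector.* We choose $y\in[0,1]^m$ and $x\in X$ such that
$$\langle x,y\rangle\ge1-\epsilon,\qquad (1+x_j)y_j=1\ \text{ and }\ y_j\ge\tfrac12\ \text{ for every $\beta$-response } j. \tag{11}$$
If $\beta\ge\beta_m$, take $x_j=1/(m-1)$ and $y_j=(m-1)/m$ for all $j$. If $\beta<\beta_m$, then $1/\Lambda=1-\beta$, and we take
$$y=\Big(1,\frac1{1+d},\dots,\frac1{1+d},\frac{1-\epsilon}\Lambda\Big),\qquad x=\big(0,d,\dots,d,\ \kappa-(m-2)d\big),$$
each with $m-2$ middle entries. By (3), $x_m\ge0$. The last action is not a $\beta$-response. With $\epsilon=0$ the inner product would be $\kappa/\Lambda+(m-2)d^2/\Lambda=1$, so (11) holds.

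*Step 2: a reference process.* Put $K:=\lceil2T/\epsilon\rceil$. Run worker $i$'s rule from an arbitrary state on the constant input $y/(3N)$, for a number of updates drawn uniformly from $\{1,\dots,K\}$, independently across workers. The result is its initial state; let $\pi_i$ be the law of its initial action.

In the *reference process*, agents are selected as usual, workers keep receiving the input $y/(3N)$, and followers stay at their first action. Condition on the sequence of selected agents. The workers are then independent. At any time $t\le T$, the law of worker $i$'s action is within $T/K\le\epsilon/2$ of $\pi_i$ in total variation, since its total number of updates is a uniform variable shifted by at most $T$.

Independently, give each worker one *hidden action*, equal to $j$ with probability $x_j/\kappa$. Let $H$ be the set of hidden actions. Give action $j$ of each worker the weight $y_j/N$. For a set $S$, let $u(S)$ be the weight of its hidden actions and $v(S)$ the weight of its other worker actions. Define
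$$w:=\frac1N\sum_{i,j}\pi_i(j)y_j,\qquad \bar u:=\frac1N\sum_{i,j}\pi_i(j)\frac{x_jy_j}\kappa,\qquad \bar v:=w-\bar u.$$
Each $\pi_i$ is supported on $\beta$-responses, so (11) gives $w\ge\frac12$ and $\bar u=(1-w)/\kappa$.

Let $\mathcal E$ be the event that $u(H)\ge1/\kappa-2\epsilon$ and that the reference process satisfies
$$|u(\mathbf a(t))-\bar u|\le\epsilon,\qquad|v(\mathbf a(t))-\bar v|\le\epsilon\qquad\text{for all }t\le T.$$
Under our conditioning, each of $u(\mathbf a(t))$, $v(\mathbf a(t))$ and $u(H)$ is an average of $N$ independent variables in $[0,1]$. The first two have means within $\epsilon/2$ of $\bar u$ and $\bar v$, and the third has mean at least $1/\kappa-\epsilon$. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $(4T+6)e^{-N\epsilon^2/2}$. This is at most $e^{-\sigma n}$ for large $n$.

*Step 3: the game.* Let $g_1(S)$ and $g_2(S)$ be the fractions of followers whose first and second actions, respectively, lie in $S$. With $C:=\bar v+2\epsilon$, define
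$$3W:=u+C-(1-g_2)(C-v)_++\tau g_1.$$
Then $W(\varnothing)=0$ and $3W\le2+2\epsilon+\tau\le3$. A non-hidden worker action of weight $z$ adds $(1-g_2)\min\{z,(C-v)_+\}$ to $3W$. A follower's second action adds $(C-v)_+/N$. All other increments are non-negative constants. Every increment is non-negative and non-increasing in $S$, so $W$ is non-decreasing and submodular.

Consider a profile at which all followers play their first action and $|v-\bar v|\le\epsilon$. No single deviation takes $v$ above $C$, so every worker has utility vector exactly $y/(3N)$. A follower obtains $\tau/(3N)$ from its first action and at most $3\epsilon/(3N)$ from any other. Since $3\epsilon<(1-\beta)\tau$, its first action is its only $\beta$-response. Couple the real and reference processes using the same randomness. By induction, on $\mathcal E$ their action profiles agree up to time $T$.

*Step 4: comparison with the optimal.* Let the workers play $H$ and the followers their second actions. On $\mathcal E$, this shows
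$$3W^*\ge u(H)+C\ge\frac1\kappa+\bar v=w\Big(1+\frac1\kappa\Big)=\frac w\gamma\ge\frac34.$$
Also on $\mathcal E$, for all $t\le T$,
$$3W(\mathbf a(t))\le w+2\epsilon+\tau\le(\gamma+\delta)\,3W^*.$$
By averaging, some fixed $H$ and some fixed initial state give $\mathcal E$ conditional probability at least $1-e^{-\sigma n}$. This proves the first assertion.

Finally, let $\beta\ge\beta_m$. All entries of $y$ are equal, so $w$, $\bar u$ and $\bar v$ do not depend on the $\pi_i$. Omit the preliminary run, start from the prescribed state, and call each follower's initial action its first. The reference action profiles are independent of $H$, even with a shared clock, shared random bits and observed actions. Conditional on these profiles, at each time the workers play their hidden actions independently with probability $1/m$. The bound on the failure probability of $\mathcal E$ follows as before, and Steps 3 and 4 are unchanged. ∎

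**Proof of Theorem 3:** In Lemma 2, let an agent carry the number 1 when it plays its action in $\mathbf a^*$, and 0 otherwise. Given the past and the selected agent, (4) shows that $Z_t$ has expectation
$$\langle\pi,y\rangle+\pi_oy_o-\mathbf 1\{c=o\}\,y_o\ \ge\ \lambda\ell_o.$$
Lemma 2 gives $\lambda(W^*-\overline W_T)\le\overline W_T+2nW^*/T$, and the bound on $\overline W_T$ follows. To check (4) for the two rules, we may assume $\max_jy_j=1$.

i) We have $\langle\pi,y\rangle\ge1-\beta/2$. Every $\beta$-response $j$ has $\pi_j\ge1/(2m-2)\ge\beta$, so $\langle\pi,y\rangle+\pi_jy_j\ge(1+\beta/2)y_j$. Every other $j$ has $(1+\beta/2)y_j\le(1+\beta/2)(1-\beta)\le\langle\pi,y\rangle$.

ii) We have $\lambda_0\ge1$ by (3), and $\lambda_0\le1+1/m$ by the Cauchy–Schwarz inequality. If $q_j>0$, then $y_j>h/\lambda_0\ge1/\Lambda\ge1-\beta$, so the rule has relative noise $\beta$. Since $\pi_jy_j\ge\lambda_0y_j-h$, it suffices for (4) to show that $\langle\pi,y\rangle\ge h$.

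Suppose first that $h=\lambda_0/\Lambda=1/(1+md^2)$. For $z>0$, the product $(1-1/(\Lambda z))(1-z)$ is at most $(1-\Lambda^{-1/2})^2=d^2/\Lambda$. Hence
$$1-\langle\pi,y\rangle=\sum_jq_j(1-y_j)\le m\lambda_0d^2/\Lambda=1-h.$$
Otherwise $\sum_jq_j=1$, and $y_j=h/(\lambda_0-q_j)$ whenever $q_j>0$. By convexity,
$$\langle\pi,y\rangle=h\sum_j\frac{q_j}{\lambda_0-q_j}\ge\frac h{\lambda_0-1/m}\ge h.$$

Lastly, since $d\le1/m$,
$$\kappa-\lambda_0=2d^2+\big(2d-(m-1)d^2\big)\frac{md^2}{1+md^2}\le4d^2.$$
The map $z\mapsto z/(1+z)$ has slope at most $\frac14$ for $z\ge1$, so $\gamma-\lambda_0/(1+\lambda_0)\le d^2$. ∎

**Proof of Theorem 4:** i) Relative noise $\beta$ implies additive noise $\beta$. By (3), $\gamma-\frac12=\frac{\kappa-1}{2(\kappa+1)}\ge d/6$, and $d\ge\frac12\min\{\beta,1/m\}$.

ii) For the bound $\frac12+\beta$, we may assume $\beta+\delta\le\frac12$. Take two disjoint regions of area $\frac12$, and let $W$ be the covered area. Agent $i\in\{1,2\}$ can cover either all of region $i$, or a fixed part of the other region of area $\frac14+\frac{\beta+\delta}2$. All other agents have worthless actions, and $W^*=1$. When both agents take their second option, switching loses $\beta+\delta>\beta$. The objective therefore stays at $\frac12+\beta+\delta$ forever.

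For the bound $\frac12+\frac1{2m}$, we make the objective locally symmetric, in the spirit of [15]. Give each agent an independent, uniformly random hidden action. Let $u(S)$ and $v(S)$ be the numbers of hidden and non-hidden actions in $S$, divided by $n$. Put $s:=1-1/m$, fix a small $\epsilon\le1/(2m)$, and assume $n\ge1/\epsilon$. Let $\chi$ be the convex $C^1$ function that equals $z^2/2$ for $|z|\le2\epsilon$ and is affine on either side, so that $|\chi'|\le2\epsilon$. On $[0,1]^2$, define
$$G(u,v):=2su+(1-u)v+2\epsilon(u+v)-\chi(u-\tfrac1m)-\chi(v-s).$$
Its partial derivatives are
$$2s-v+2\epsilon-\chi'(u-\tfrac1m)\qquad\text{and}\qquad1-u+2\epsilon-\chi'(v-s).$$
Both are non-negative and non-increasing in each variable. Hence
$$W:=\tfrac13\big[G(u,\min\{v,1\})-G(0,0)\big]$$
is normalized, non-decreasing and submodular. The hidden profile gives $3W^*\ge2s-O(\epsilon)$, and $3W\le2s+O(\epsilon)$ everywhere. Thus $\frac14\le W^*\le1$ for small $\epsilon$.

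On the box $|u-\frac1m|\le2\epsilon$, $|v-s|\le2\epsilon$, expanding gives
$$G=s(1+\tfrac1m)+2\epsilon+(s+2\epsilon)(u+v-1)-\tfrac12(u+v-1)^2,$$
which depends only on $|S|$. Call a profile *balanced* if $|u-\frac1m|\le\epsilon$. Deleting or changing one action of a balanced profile stays within the box. So at a balanced profile, all entries of all utility vectors equal one constant, which does not depend on the hidden actions.

Run the rules from any initial state on this constant input. The resulting process is independent of the hidden actions. By Hoeffding's inequality, it is balanced at all times $t\le e^{\sigma n}$ except with probability $2(e^{\sigma n}+1)e^{-2n\epsilon^2}$. For $\sigma=\epsilon^2/2$ and large $n$, this is at most $e^{-\sigma n}$. The real process agrees with it as long as it is balanced, and by averaging we can fix the hidden actions. At a balanced profile,
$$\frac{W(\mathbf a)}{W^*}\le\frac{s(1+1/m)+O(\epsilon)}{2s-O(\epsilon)}\le\frac12+\frac1{2m}+\delta$$
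once $\epsilon$ is small enough. This argument used no restriction on the noise. ∎
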